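\documentclass[3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}
\title{Limits of fast Bayesian experimental design: the cost of Laplace-based importance sampling in impedance tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For problems with a few parameters, Laplace-based importance sampling almost removes the inner loop from the computation of the expected information gain. We show that this advantage is lost when the unknown is a conductivity field. The model is electrical impedance tomography in dimension $n\ge3$, with a sufficiently regular Gaussian prior of Mat\'ern type on an interior log-conductivity, Gaussian noise, and $N_e$ repetitions. The data come from a uniform flat array of $N_{el}$ gap-model electrodes or from the continuum model ($N_{el}=\infty$). For large $N_e$, we prove that the expected information gain $I$ has order $\min\{N_{el},(\log N_e)^{n-1}\}^2\log N_e$. At a fixed bias tolerance, every Gaussian proposal needs $e^{cI}$ inner samples, however it is chosen from the data, while $e^{CI}$ samples from the prior suffice. The lower bound persists for mixtures of $\exp(N_e^c)$ Gaussians, and for proposals that are arbitrary on a data-dependent subspace of dimension $N_e^c$ and follow the prior on its complement. The single-loop Laplace criterion, in contrast, stays within a constant factor of $I$.
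\end{abstract}

\begin{keyword}
Bayesian experimental design, Expected information gain, Importance sampling, Laplace approximation, Electrical impedance tomography, Lower bounds.
\end{keyword}
\end{frontmatter}
AMS subject classification: 62K05, 65N21, 65C05, 35R30

\section{Introduction}
This work studies how many inner samples a double-loop estimator of the expected information gain needs when the unknown is the conductivity field in electrical impedance tomography (EIT). Double-loop Monte Carlo (DLMC) \cite{ryan,huan} estimates the evidence of each simulated data set by an average over the prior. That average becomes unreliable as the number $N_e$ of repeated experiments grows and the posterior concentrates.

Long et al.\ \cite{long13} replaced the inner loop by a Laplace approximation, which gives a biased single-loop method (MCLA). Beck, Dia, Espath, Long and Tempone \cite{beck} kept the loop and used the Laplace approximation as an importance distribution (DLMCIS). In their examples, which have one or two parameters and include an EIT experiment, a few inner samples replace thousands. Schillings, Sprungk and Wacker \cite{ssw} proved that Laplace-based importance sampling is robust to vanishing noise in a fixed dimension, under conditions that include a unique nondegenerate mode. Recent analyses of the Laplace method allow several modes \cite{egea} or a growing dimension \cite{kats}.

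For function-valued unknowns, Gaussian and subspace approximations are motivated by the low numerical rank of the data-misfit Hessian \cite{wu,cui,zahm}. It is known that under-determined posteriors can concentrate on curved manifolds \cite{long15}. It is also known that the sample size in importance sampling is governed by a divergence between target and proposal \cite{cd,agapiou}. These results do not say how small the divergence can be made in a given nonlinear model. For EIT, Abraham and Nickl \cite{an} proved posterior consistency with Gaussian priors. The entropy method of Mandache \cite{mandache}, developed in \cite{krs,sj}, bounds the $\varepsilon$-entropy of the boundary data from above by $C(\log(1/\varepsilon))^{2n-1}$.

In this work, we prove a lower bound that holds for all Gaussian proposals at once, in the EIT model of Section \ref{sec:set} with $n\ge3$. Up to the constant in the exponent, it matches the cost of sampling from the prior. For continuum data in three dimensions, a fixed bias tolerance and large $N_e$, the least number $M$ of inner samples satisfies
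\[
 \exp\big(c(\log N_e)^5\big)\le M\le \exp\big(C(\log N_e)^5\big).
\]
This covers measurements on the whole boundary, for which the conductivity is identifiable \cite{ht}. The bound also holds for very large Gaussian mixtures and for subspace methods of dimension $N_e^c$. This is so although the Gauss--Newton Hessian at a typical point has only a power of $\log N_e$ eigenvalues above one.

The proof has two parts. First, the Jacobian at a typical prior sample has, up to a constant factor, as many large singular values as the entropy bound allows, so the posterior is thin in many directions. Second, these directions turn when the conductivity is changed at frequencies about which the data say almost nothing. No subspace of dimension $N_e^c$ computed from the data can contain them, and a Gaussian cannot follow them.

Section \ref{sec:set} gives the model and the main results. Section \ref{sec:dl} bounds the cost of DLMC. Section \ref{sec:la} treats the Jacobian and MCLA, and Section \ref{sec:is} derives the lower bound for importance sampling. The longer proofs are in the appendices.

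\section{Bayesian experimental design for impedance tomography}\label{sec:set}

\subsection{Problem setting}
Let $D\subset\R^n$, $n\ge3$, be a bounded Lipschitz domain whose boundary contains a nonempty, relatively open, smooth piece $\Gamma$. Let $D_1\Subset D$ be a smooth domain with $D\setminus\overline{D_1}$ connected. Let $\chi\in C_c^\infty(D_1)$ satisfy $0\le\chi\le1$ and equal one on some ball. We denote by $e_1=1,e_2,\dots$ the real trigonometric basis of a cube containing $\overline D$, ordered by frequency and normalized in the supremum norm. The conductivity is
\begin{equation}\label{eq:prior}
 \sigma=e^{B\theta},\qquad B\theta=\chi\sum_{j\ge1}a_j\theta_je_j,\qquad a_j\asymp j^{-\kappa},\quad \kappa>\tfrac32 .
\end{equation}
Under the prior $\pi$, the $\theta_j$ are independent standard normal variables. This includes periodic Whittle--Mat\'ern fields with Cameron--Martin space $H^{\kappa n}$, multiplied by a cutoff. The space $\Theta=\{\theta:\sum_ja_jj^{1/n}|\theta_j|<\infty\}$ contains $\ell^2$ and has prior probability one, and $B\theta\in C^1$ for $\theta\in\Theta$.

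For a mean-free current density $f\in L^2(\partial D)$, the potential $u_f\in H^1(D)/\R$ solves
\[
 \int_D\sigma\nabla u_f\cdot\nabla v=\int_{\partial D}fv\qquad\text{for all }v\in H^1(D).
\]
We write $u_f^0$ for the potential at $\sigma=1$. A \emph{design} is a nonzero closed subspace $V$ of mean-free current densities. Given an orthonormal basis $(f_a)$ of $V$, we put $u_a=u_{f_a}$. The average of $N_e$ repeated measurements is
\begin{equation}\label{eq:data}
 Y_{ab}=g_{ab}(\theta)+N_e^{-1/2}Z_{ab},\qquad g_{ab}(\theta)=\int_{\partial D}f_b\,(u_a-u_a^0),
\end{equation}
with independent standard normal $Z_{ab}$. The experiment does not depend on the choice of basis. We call the following designs \emph{standard}.
\begin{itemize}
\item \emph{Continuum data.} The space $V$ contains all mean-free densities supported on $\Gamma$.
\item \emph{Electrode arrays.} Here $\Gamma$ is flat. A fixed closed $(n-1)$-dimensional cube in $\Gamma$ is divided into $N_{el}>1$ congruent cubic cells. Each cell carries a concentric cubic electrode whose side is a fixed fraction of that of the cell. The space $V$ consists of the mean-free densities that are constant on each electrode and vanish elsewhere. This is the gap model, and $\dim V=N_{el}-1$.
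\end{itemize}
We use $|\cdot|$ for the $\ell^2$ norm of parameters and of data. The Jacobian $J(\theta)$ is the derivative of $g$ in $\ell^2$ directions, and $s_K$ denotes the $K$-th largest singular value. Unless stated otherwise, constants $c,C>0$ depend only on the fixed geometry and the prior, and may change from line to line. We assume $N_e\ge3$ and put
\[
 L=\log N_e,\qquad \cE=\min\{\dim V,\,L^{n-1}\}^2\,L .
\]

\subsection{Expected information gain}
Let $p(Y|\theta)$ be the likelihood relative to the law of the pure noise, $p(Y)$ its prior mean, and $\pi_Y$ the posterior. The expected information gain and its Laplace approximation are
\[
 I=\E\log\frac{p(Y|\theta)}{p(Y)},\qquad I_{la}=\frac12\,\E\log\det\big(\Id+N_eJ(\theta)^*J(\theta)\big).
\]
For a standard normal prior in finite dimensions, $I_{la}$ is the mean of the MCLA estimator in \cite{beck}. We use the following consequence of the data-processing inequality. If the sets $\cA_Y$ satisfy $\pi(\cA_Y)\le \bar p$ for all $Y$, then
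\begin{equation}\label{eq:fano}
 \PP(\theta\in\cA_Y)\,\log(1/\bar p)\le I+\log2 .
\end{equation}

\subsection{Double-loop estimators and main results}
For each outer sample $(\theta,Y)$, a double-loop estimator draws independent $\tilde\theta_1,\dots,\tilde\theta_M$ from a proposal $Q_Y$ and forms
\[
 \hat p(Y)=\frac1M\sum_{i=1}^Mp(Y|\tilde\theta_i)\frac{d\pi}{dQ_Y}(\tilde\theta_i).
\]
It then averages $\log(p(Y|\theta)/\hat p(Y))$ over the outer samples. We assume exact forward solves. For any number of outer samples, the bias is
\begin{equation}\label{eq:bias}
 \mathrm{bias}=\E[-\log\rho]\ge0,\qquad \rho=\frac{\hat p(Y)}{p(Y)}=\frac1M\sum_{i=1}^M\frac{d\pi_Y}{dQ_Y}(\tilde\theta_i).
\end{equation}

We say that a proposal has \emph{order} $d$ if each $Q_Y$ is a mixture of at most $e^d$ measures of the following two kinds:
\begin{enumerate}
\item[(a)] a Gaussian measure equivalent to $\pi$;
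\item[(b)] the law of $\zeta+P_{W^\perp}\theta'$, where $W\subset\ell^2$ is a subspace of dimension at most $d$, the variable $\zeta$ has an arbitrary positive density on $W$, and $\theta'\sim\pi$ is independent of $\zeta$.
\end{enumerate}
Here $P$ denotes orthogonal projection. The weights, means, covariances, subspaces and densities may be arbitrary measurable functions of $Y$, and computing them is free. DLMC uses $Q_Y=\pi$. DLMCIS uses the Gaussian with mean at a posterior mode $\hat\theta\in\ell^2$ and covariance $(\Id+N_eJ(\hat\theta)^*J(\hat\theta))^{-1}$. Both have order zero.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:prior}--\eqref{eq:data}, with $n\ge3$, and let $\TOL>0$. There are positive constants $c,C,N_0$, which may depend on $\TOL$, such that the following hold for every standard design and all $N_e\ge N_0$.
\begin{enumerate}
\item[(i)] Both $I$ and $I_{la}$ lie between $c\,\cE$ and $C\,\cE$.
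\item[(ii)] DLMC with $M\ge e^{CI}$ has bias at most $\TOL$.
\item[(iii)] Every proposal of order $N_e^c$, used with $M\le e^{cI}$, has bias greater than $\TOL$.
\end{enumerate}
\end{theorem}

The second result allows any fixed placement of electrodes and gives an explicit exponent.

\begin{theorem}\label{thm:fixed}
In the same model, fix an arbitrary design $V$.
\begin{enumerate}
\item[(i)] There is $c=c(n,\kappa)>0$ such that the expected total variation distance between $\pi_Y$ and $Q_Y$ tends to one as $N_e\to\infty$, uniformly over proposals of order $N_e^c$.
\item[(ii)] Let $\dim V<\infty$ and $r=\max_\theta\operatorname{rank}J(\theta)$. Then $r\ge1$. For every $\delta>0$ there is $c>0$, depending on $\delta$ and $r$, such that the bias tends to infinity as $N_e\to\infty$, uniformly over proposals of order $N_e^c$ and over $M\le N_e^{r/2-\delta}$.
\end{enumerate}
\end{theorem}

\section{Double-loop Monte Carlo}\label{sec:dl}

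\subsection{Size of the forward model}
The next estimate is a version of the known compression bounds \cite{mandache,krs,sj}, in a form that is uniform over designs. By the \emph{strip} we mean the set of complex continuous functions $\phi$ that vanish outside $\supp\chi$ and satisfy $\|\operatorname{Im}\phi\|_\infty<1$.

\begin{proposition}\label{prop:size}
Every design has an orthonormal basis for which $\lambda_a=\|\nabla u_a^0\|_{L^2(D_1)}$ satisfies $\lambda_a\le C\exp(-c\,a^{1/(n-1)})$. In this basis, $|g_{ab}(\theta)|\le C\lambda_a\lambda_b$ for all $\theta\in\Theta$. As a function of $\phi=B\theta$, the map $g$ extends holomorphically to the strip. There, $g_{ab}$ and its first three Fr\'echet derivatives are bounded by $Ce^{C\|\phi\|_\infty}\lambda_a\lambda_b$.
\end{proposition}

The proof is in \ref{ap:size}. We use this basis from now on. For a suitable $C$, the pairs with $\max\{a,b\}>CL^{n-1}$ contribute at most $N_e^{-2}$ to $\sum\lambda_a\lambda_b$. Hence, for each fixed $C'$,
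\begin{equation}\label{eq:sum}
 \sum_{a,b}\log(1+C'N_e\lambda_a\lambda_b)\le C\cE .
\end{equation}
Let $\bar g(Y)$ keep the entries of $Y$ with $a,b\le CL^{n-1}$ and set the others to zero. Then
\begin{equation}\label{eq:mse}
 \E|g(\theta)-\bar g(Y)|^2\le CL^{2n-2}/N_e .
\end{equation}

\subsection{Bias of the DLMC estimator}
\begin{proposition}\label{prop:dl}
For every design, $I\le C\cE$ and $I_{la}\le C\cE$, and the bias of DLMC is at most $e^{C\cE}M^{-1/2}$.
\end{proposition}

This is also proved in \ref{ap:size}.

\section{Monte Carlo with the Laplace method}\label{sec:la}

\subsection{Singular values of the Jacobian}
\begin{proposition}\label{prop:jac}
For every $\eta\in(0,1)$ there are $k_\eta$ and $C_\eta$ with the following property. Let $k\ge k_\eta$ be a power of four, and let $V$ be a standard design with $\dim V\ge Ck^{n-1}$. Then
\[
 \pi\{s_K(J)\ge e^{-C_\eta k}\}\ge1-\eta,\qquad K=\lceil ck^{2n-2}\rceil .
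\]
\end{proposition}

At $\sigma=1$, the products $\nabla u\cdot\nabla u'$ of harmonic polynomials of degree below $k$ span only $O(k^n)$ dimensions, so the proposition needs an inhomogeneous medium. In \ref{ap:lam} we construct a smooth laminate with enough independent products. \ref{ap:runge} generates its local solutions from the boundary. \ref{ap:transfer} passes from this one conductivity to a typical prior sample and completes the proof.

\subsection{Order of the Laplace criterion}
Fix $0<\varepsilon\le1/4$ and $0<\eta<1$. We consider integers $K$ that satisfy
\begin{equation}\label{eq:H}
 1\le K\le L^{2n},\qquad \pi\{s_K(J)\ge N_e^{-\varepsilon}\}\ge1-\eta .
\end{equation}
The derivative of $g_{ab}$ with respect to $\phi$, in the direction $h$, is
\begin{equation}\label{eq:der}
 Dg_{ab}[h]=-\int_Dh\,\sigma\nabla u_a\cdot\nabla u_b .
\end{equation}
For $h=\chi$ and $a=b$, it is negative by unique continuation. Thus $J(\theta)\ne0$ for all $\theta$, and every fixed design satisfies \eqref{eq:H} with $K=1$ once $N_e$ is large.

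For a standard design, let $k$ be the largest power of four with $C_\eta k\le\varepsilon L$ and $Ck^{n-1}\le\dim V$. When $N_e$ is large, such a $k$ exists and exceeds $k_\eta$, except for finitely many arrays. For those arrays we take $K=1$. Proposition \ref{prop:jac} therefore shows that, for $N_e\ge N_0(\varepsilon,\eta)$,
\begin{equation}\label{eq:K}
 \text{every standard design satisfies \eqref{eq:H} for some $K$ with }KL\ge c_{\varepsilon,\eta}\,\cE .
\end{equation}
Taking $\varepsilon=1/4$ and $\eta=1/2$, we obtain
\begin{equation}\label{eq:lalow}
 I_{la}\ge\tfrac14K\log(1+N_e^{1/2})\ge c\,\cE .
\end{equation}

\section{Double-loop Monte Carlo with importance sampling}\label{sec:is}

\subsection{Curvature of the forward model}
For a vector $\omega$ in the data space, put $g_\omega=\sum\omega_{ab}g_{ab}$, so that $\nabla g_\omega=J^*\omega$. The next result says that a combination of measurements with a noticeable gradient has a Hessian of large numerical rank.

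\begin{proposition}\label{prop:hess}
There is $A_0=A_0(n,\kappa)\ge2$ such that the following holds for every $R>0$, every $0<t\le t_0(R)$ and every design. If $\|B\theta\|_{C^1}\le R$, $|\omega|\le1$ and $|\nabla g_\omega(\theta)|\ge t/2$, then
\[
 s_{2m}\big(\nabla^2g_\omega(\theta)\big)\ge t^{A_0},\qquad m=\lceil t^{-2}\rceil .
\]
\end{proposition}

The proof, in \ref{ap:hess}, is a quantitative form of the second-order calculation in small-amplitude homogenization \cite{tartar}. It is the step that fails for $n=2$.

\subsection{Separation of the posterior from the proposal}
\begin{proposition}\label{prop:sep}
Let $A=20A_0+2$, $0<\varepsilon\le1/(4A)$, $0<\eta<1$ and $N_e\ge N_0(\varepsilon,\eta)$. Suppose that a design and an integer $K$ satisfy \eqref{eq:H}. For every proposal of order $N_e^\varepsilon$, there are sets $\cA_Y\subset\Theta$ such that
\[
 \PP(\theta\in\cA_Y)\ge1-3\eta,\qquad Q_Y(\cA_Y)\le N_e^{-(1/2-A\varepsilon)K}\quad\text{for all }Y .
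\]
\end{proposition}

The proof is in \ref{ap:sep}.

\subsection{Number of inner samples}
In the setting of Proposition \ref{prop:sep}, suppose that $\eta<1/12$ and
\begin{equation}\label{eq:few}
 M\le\tfrac14N_e^{(1/2-A\varepsilon)K}.
\end{equation}
With probability at least $3/4$, no inner sample lies in $\cA_Y$. The contribution to $\rho$ of the samples outside $\cA_Y$ has mean $\PP(\theta\notin\cA_Y)\le3\eta$. By Markov's inequality, $\PP(\rho\le12\eta)\ge1/2$. Since $\E\rho=1$ and $\rho-1-\log\rho\ge0$,
\begin{equation}\label{eq:biaslow}
 \mathrm{bias}=\E[\rho-1-\log\rho]\ge\frac12\Big(\log\frac1{12\eta}-1\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\varepsilon=1/(4A)$. Apply Proposition \ref{prop:sep} to $Q_Y=\pi$, with $\eta=1/6$ and $K$ from \eqref{eq:K}. By \eqref{eq:fano}, $I\ge KL/8-\log2\ge c\,\cE$. Together with \eqref{eq:lalow} and Proposition \ref{prop:dl}, this proves (i) and (ii).

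For (iii), choose $\eta$ so that the right side of \eqref{eq:biaslow} exceeds $\TOL$, and take $K$ from \eqref{eq:K}. Since $I\le C\cE$, the bound $M\le e^{cI}$ implies \eqref{eq:few} when $c$ is small and $N_e$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For (i), use Proposition \ref{prop:sep} with $K=1$ and $\varepsilon=1/(4A)$. The expected distance is at least $1-3\eta-N_e^{-1/4}$ for large $N_e$, and $\eta$ is arbitrary.

For (ii), we have $r\ge1$ because $J\neq0$. Let $F$ be a minor of $J$ of size $r$ with $F(\theta^0)\ne0$. It is continuous in $B\theta$. Hence the probability that $F(\theta^0_1,\dots,\theta^0_j,\theta_{j+1},\dots)\ne0$ tends to one as $j\to\infty$. On that event, $F$ is a nonzero real-analytic function of the first $j$ coordinates. It follows that $F\ne0$ almost surely. So \eqref{eq:H} holds with $K=r$, for any $\varepsilon$ and $\eta$, once $N_e$ is large. Choose $\varepsilon\le1/(4A)$ with $A\varepsilon r<\delta$, apply \eqref{eq:biaslow}, and let $\eta\to0$.
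\end{proof}

The restriction to a small power of $N_e$ in the order of the proposal cannot be dropped. Let $Q_Y$ be the posterior law of the first $d$ coordinates times the prior law of the rest. Let $\theta'$ be obtained from $\theta$ by resampling the coordinates beyond $d$ from the prior. For $M=1$, the Gaussian Poincar\'e inequality and Proposition \ref{prop:size} give
\[
 \mathrm{bias}=\E\log\frac{p(Y|\theta_1,\dots,\theta_d)}{p(Y|\theta')}\le\E\log\frac{p(Y|\theta)}{p(Y|\theta')}=\frac{N_e}2\E|g(\theta)-g(\theta')|^2\le CN_e\,d^{1-2\kappa}.
\]

\section*{Conclusion}
For EIT with the field prior \eqref{eq:prior}, $n\ge3$ and a standard design, the logarithm of the least inner sample size is comparable to the expected information gain. Gaussian proposals, mixtures of $\exp(N_e^c)$ of them, and subspace proposals of dimension $N_e^c$ can improve at most the constant. The Laplace criterion has the correct order even though the posterior is asymptotically singular to every Gaussian. These results do not conflict with the experiments in \cite{beck}, where the parameter has a small, fixed dimension.

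We have not identified the constants in the exponents. We have also not treated $n=2$, contact impedances, annealing schemes, or proposals obtained by solving a nonlinear problem in the full parameter space for each inner sample.

\appendix

\section{Estimation of the forward model and of the DLMC bias}\label{ap:size}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Cover $\overline{D_1}$ by finitely many small balls. On each of them, the Taylor polynomial of $u_f^0$ of degree $\ell$ is harmonic and approximates the gradient within $C2^{-\ell}\|f\|$. So the injective operator $V\ni f\mapsto\nabla u_f^0\in L^2(D_1)^n$ is within $C2^{-\ell}$ of an operator of rank $C\ell^{n-1}$. Its singular vectors form the required basis.

The variational principle for $u_f$, with trial function $u_f^0+v$, gives
\[
 \int_{\partial D}f(u_f-u_f^0)=\max_v\Big[-\int_D|\nabla v|^2+\int_{D_1}(1-\sigma)|\nabla u_f^0+\nabla v|^2\Big].
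\]
Taking $-v$ to be a Sobolev extension of $u_f^0|_{D_1}$ bounds this below by $-C\|\nabla u_f^0\|^2_{L^2(D_1)}$. Since $1-\sigma\le1$, the bracket is at most
\[
 -\int_{D\setminus D_1}|\nabla v|^2+\int_{D_1}|\nabla u_f^0|^2+2\int_{D_1}\nabla u_f^0\cdot\nabla v .
\]
The last integral depends only on the trace of $v$ on $\partial D_1$, modulo constants. It is therefore at most $C\|\nabla u_f^0\|_{L^2(D_1)}\|\nabla v\|_{L^2(D\setminus D_1)}$, which gives the upper bound $C\|\nabla u^0_f\|^2_{L^2(D_1)}$. Polarization with $f_a/\lambda_a\pm f_b/\lambda_b$ yields $|g_{ab}|\le C\lambda_a\lambda_b$.

If $\|\operatorname{Im}\phi\|_\infty<3/2$, then $\sigma=e^\phi$ has real part at least $ce^{-\|\phi\|_\infty}$. By the Lax--Milgram theorem, the equation
\[
 \int\sigma\nabla(u_a-u_a^0)\cdot\nabla v=\int(1-\sigma)\nabla u_a^0\cdot\nabla v
\]
has a solution that is holomorphic in $\phi$, and
\begin{equation}\label{eq:ua}
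 \|\nabla u_a\|_{L^2(D_1)}\le Ce^{C\|\phi\|_\infty}\lambda_a .
\end{equation}
The identity $g_{ab}=\int(1-\sigma)\nabla u_a\cdot\nabla u_b^0$ and Cauchy's estimates finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dl}]
Let $\E_0$ be expectation under the pure noise, and let $\theta'\sim\pi$ be independent of $Y$. We bound the second moment of a weight by the Shtarkov integral, and maximize over each coordinate of $g$ separately. By \eqref{eq:sum},
\[
 S:=\E\Big[\frac{p(Y|\theta')^2}{p(Y)^2}\Big]\le\E_0\sup_\theta p(Y|\theta)\le\prod_{a,b}\big(1+C\sqrt{N_e}\,\lambda_a\lambda_b\big)\le e^{C\cE}.
\]
Jensen's inequality gives $I\le\log S$. By the inequalities of Hadamard and Jensen,
\[
 I_{la}\le\frac12\sum_{a,b}\log\big(1+N_e\E|\nabla g_{ab}|^2\big)\le C\cE .
\]
Here we used Fernique's bound $\pi\{\|B\theta\|_\infty>x\}\le Ce^{-cx^2}$ \cite{bog}.

For DLMC we have $\E(\rho-1)^2\le S/M$. Also,
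\[
 |\log\rho|\le2\sup_\theta|\log p(Y|\theta)|\le CN_e\Big(1+\sum_{a,b}\lambda_a\lambda_b|Z_{ab}|\Big),
\]
so $\E(\log\rho)^2\le CN_e^2$. On $\{\rho\ge1/2\}$ we have $|\log\rho|\le2|\rho-1|$, and $\PP(\rho<1/2)\le4S/M$. By the Cauchy--Schwarz inequality, the bias is at most $CN_e(S/M)^{1/2}$. Since $\cE\ge L$, this proves the claim.
\end{proof}

\section{A laminate with many independent products}\label{ap:lam}
Given $\vartheta\in C_c^\infty(\R)$, define $\psi_0=\jmath_0=1$ and, for $i\ge1$,
\begin{equation}\label{eq:powers}
 \psi_i'=ie^{-\vartheta}\jmath_{i-1},\qquad\jmath_i'=ie^{\vartheta}\psi_{i-1},\qquad\psi_i(0)=\jmath_i(0)=0 .
\end{equation}
Then $e^{-\vartheta}(e^\vartheta\psi_i')'=i(i-1)\psi_{i-2}$. For $\vartheta=0$ we have $\psi_i=x^i$.

\begin{lemma}\label{lem:lam}
Let $r_1>0$. For every $k=4^l$, $l\ge2$, there are a smooth $\vartheta$ supported in $[0,r_1]$ and $k^5$ points $x_w\in[0,r_1]$ with the following properties. The matrix $\cM=(\psi_i(x_w)\psi_{i'}(x_w))$, with rows $w$ and columns $i\le i'$, $i+i'<k$, has at least $k^2/8$ singular values above $e^{-Ck}$, where $C=C(r_1)$. Every $C^m$ norm of $\vartheta$ tends to zero as $k\to\infty$.
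\end{lemma}

The hierarchical construction was suggested by the existence of smooth non-pluripolar curves \cite{df}, although we use no result from that paper. We first allow layers of negative thickness and then remove them by analytic continuation.

\begin{proof}
\emph{Step 1: words.} A word is a finite sequence of letters $\mathsf P_x$, $x\in\R$, and $\mathsf R_\tau$, $|\tau|<1$. They represent layers and interfaces, and act from left to right on pairs $(\alpha,\beta)$ of signed measures on $\R$. The letter $\mathsf P_x$ translates $\alpha$ by $x$ and $\beta$ by $-x$. The letter $\mathsf R_\tau$ maps $(\alpha,\beta)$ to $(\alpha+\tau\beta,\tau\alpha+\beta)/(1+\tau)$. Their inverses are $\mathsf P_{-x}$ and $\mathsf R_{-\tau}$.

Let $\mu_w$ be the sum of the two measures that the word $w$ produces from $(\delta_0,0)$. Starting from $(\alpha,\beta)$ instead, the sum is $\alpha*\mu_w+\beta*\check\mu_w$, where $\check\mu_w$ is the reflection of $\mu_w$. For a polynomial $p$ in two variables, put $[p]_w=\iint p\,d\mu_w\,d\mu_w$, and let $\|p\|$ be the sum of the absolute values of its coefficients. Let $\varrho w$ be the word $w$ with all thicknesses multiplied by $\varrho$.

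The branch $v_\pm=\mathsf P_{X/2}\mathsf R_{\pm\tau}\mathsf P_{X'/2}$ produces $(\delta_x,\pm\tau\delta_y)/(1\pm\tau)$, where $x=(X+X')/2$ and $y=(X-X')/2$. For symmetric $p$, it follows that
\begin{equation}\label{eq:cross}
 (1+\tau)^2[p]_{v_+\varrho w}-(1-\tau)^2[p]_{v_-\varrho w}=4\tau\iint p(x+\varrho s,y-\varrho s')\,d\mu_w(s)\,d\mu_w(s').
\end{equation}

\emph{Step 2: an induction on the degree.} Fix $\tau=e^{-\sqrt k}$. We construct families $\mathcal W_i$ of $1024^i$ words, $0\le i\le l$, such that
\begin{equation}\label{eq:ind}
 \|p\|\le G_i\max_{w\in\mathcal W_i}|[p]_w|\qquad\text{for all symmetric $p$ of degree}<4^i .
\end{equation}
The family $\mathcal W_0$ consists of the empty word, and $G_0=1$. Let $\mathcal X=\{0,\frac1{32},\dots,\frac{15}{32}\}$. The family $\mathcal W_{i+1}$ consists of the words $v_\pm\varrho w$ with $w\in\mathcal W_i$, $X\in\mathcal X\cup(\mathcal X+\delta)$ and $X'\in\mathcal X$. The positive numbers $\delta<1/32$ and $\varrho\le1/2048$ depend on $i$ and are chosen below. By induction, each $\mu_w$ is supported in $[-1,1]$ and has total variation at most $((1+\tau)/(1-\tau))^l\le2$.

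Put $j=4^i$. Let $p$ be symmetric, of degree below $4j$, with $\|p\|=1$, and let $\xi=\max_{\mathcal W_{i+1}}|[p]_w|$. Write $\tilde p(X,X')=p(x,y)$. The symmetrization of $p(x+s,y-s')$ in $(s,s')$ is
\[
 q(s,s')=\tfrac12\sum_\pm\tilde p\big(X\pm(s-s'),\,X'+s+s'\big),\qquad\|q\|\le16^j .
\]
By \eqref{eq:cross}, $|[q(\varrho\,\cdot)]_w|\le\xi/\tau$ for $w\in\mathcal W_i$. The terms of degree at least $j$ contribute at most $4\cdot16^j\varrho^j$ to this bracket. Apply \eqref{eq:ind} to the remaining terms and undo the dilation. The part of $q$ of degree at most $j/2$ then has norm at most
\[
 \Delta=G_i\big(\varrho^{-j/2}\xi/\tau+4\cdot16^j\varrho^{j/2}\big).
\]
Passing to the variables $s-s'$ and $s+s'$ does not increase the norm. So the Taylor coefficients of $\tilde p$ at $(X,X')$ of orders $(a,b)$, with $a,b<j/4$ and $a$ even, are at most $\Delta$ in absolute value. A difference quotient between $X$ and $X+\delta$ bounds those with $a$ odd by $2\Delta/\delta+C^j\delta$, at every point of $\mathcal X^2$.

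Hermite interpolation at the $16$ fixed nodes of $\mathcal X$, with multiplicity $\lceil j/4\rceil$, recovers a polynomial of degree below $4j$ from these coefficients with norm at most $C^j$. To see this, divide the polynomial by $\prod_{X_0\in\mathcal X}(X-X_0)^{\lceil j/4\rceil}$, expand in partial fractions, and bound the principal parts by Cauchy's estimates. Interpolating in both variables gives
\[
 1\le C_1^j(\Delta/\delta+\delta)
\]
with an absolute constant $C_1>16$. Choose $\delta=1/(2C_1^j)$, so that $\Delta\ge\delta^2$. Define $\varrho$ by $4\cdot16^jG_i\varrho^{j/2}=\delta^2/2$. Then $\varrho\le1/2048$ and $\xi\ge\tau\varrho^{j/2}\delta^2/(2G_i)$. This proves \eqref{eq:ind} at the next level, with $G_{i+1}=C^{4^i}G_i^2/\tau$. Consequently,
\[
 \log G_l\le\sum_{i<l}2^{l-1-i}(C4^i+2^l)\le Ck .
\]

\emph{Step 3: a single word.} Let $\mathsf U_0$ be empty. Let $\mathsf U_{i+1}$ be the concatenation of the words $v(\varrho\mathsf U_i)v^{-1}$ over the $1024$ branches $v$ of that level. Each $\mathsf U_i$ acts as the identity. So every $w\in\mathcal W_l$ acts like some initial segment of $\mathsf U_l$, whose length we call $t_w$. The word $\mathsf U_l$ has $n_l\le7k^5$ letters. The sum $S_i$ of the absolute thicknesses in $\mathsf U_i$ satisfies $S_{i+1}\le1024(1+\varrho S_i)$, and so $S_l\le2048$.

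\emph{Step 4: positive thicknesses.} Assign consecutive unit intervals of $[0,n_l]$ to the letters of $\mathsf U_l$. For $z\in\mathbb C$, define functions $\nu$ and $\vartheta$ on $[0,n_l]$, with $\vartheta(0)=0$, as follows.
\begin{itemize}
\item On the interval of $\mathsf P_x$, let $\nu=x+z|x|$, and let $\vartheta$ be constant.
\item On the interval of $\mathsf R_{\pm\tau}$, let $\nu=z/n_l$, and let $\vartheta$ change by $\pm\log\frac{1+\tau}{1-\tau}$ along a fixed smooth monotone profile that is flat near the endpoints.
\end{itemize}
Then $|\vartheta|\le3l\tau\le1$ and $\vartheta(n_l)=0$. Define $\psi_i,\jmath_i$ by \eqref{eq:powers}, with both right sides multiplied by $\nu$. They are polynomials in $z$, bounded by $(e\int|\nu|)^i\le C^i$ for $|z|\le4$.

The generating functions $\psi=\sum\psi_is^i/i!$ and $\jmath=\sum\jmath_is^i/i!$ solve $\psi'=s\nu e^{-\vartheta}\jmath$ and $\jmath'=s\nu e^\vartheta\psi$. For $z=0$, the functions $(\psi\pm e^{-\vartheta}\jmath)/2$ change across each letter exactly as the Laplace transforms of $\alpha$ and $\beta$ do. Hence $\psi_i(t_w)=\int x^i\,d\mu_w$ at $z=0$.

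Let $\cM(z)=(\psi_i(t_w)\psi_{i'}(t_w))$, which has $K_1\ge k^2/4$ columns. By \eqref{eq:ind}, all singular values of $\cM(0)$ are at least $e^{-Ck}$. The polynomial $F(z)=\det(\cM(z)^T\cM(z))$ thus satisfies $|F(0)|\ge e^{-CkK_1}$, and $|F|\le e^{CkK_1}$ for $|z|\le4$. The two-constants theorem in this disc, slit along $[2,3]$, gives a real $z\in[2,3]$ with $|F(z)|\ge e^{-C'kK_1}$. As $\|\cM(z)\|\le e^{Ck}$, at least half of the singular values of $\cM(z)$ exceed $e^{-C''k}$.

For this $z$ we have $\nu\ge0$ and $2\le\int\nu\le C$. Introduce the coordinate $x=r_1\int_0^t\nu\big/\int_0^{n_l}\nu$, and let $x_w$ correspond to $t_w$. After multiplication by $(r_1/\int\nu)^i$, the functions $\psi_i,\jmath_i$ satisfy \eqref{eq:powers} in $x$. This rescaling changes the singular values by at most a factor $e^{Ck}$. Each interface has width at least $cr_1k^{-5}$, so $\|\vartheta\|_{C^m}\le C_m\,l\,k^{5m}e^{-\sqrt k}\to0$.
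\end{proof}

\section{Generation of local solutions from the boundary}\label{ap:runge}
Choose the origin and $r_0>0$ so that $\chi=1$ on $O_4$, where $O_i$ is the ball about the origin of radius $ir_0$. The following lemma uses the duality method of \cite{rs}.

\begin{lemma}\label{lem:runge}
Let $\|B\theta\|_{C^1}\le1$, let $\ell\ge1$ be an integer, and let $V$ be a standard design with $\dim V\ge C\ell^{n-1}$. If $\nabla\cdot\sigma\nabla U=0$ in $O_4$ and $\|U\|_{H^1(O_4)}\le1$, then there is $f\in V$ with
\[
 \|f\|\le e^{C\ell},\qquad\|\nabla(u_f-U)\|_{L^2(O_1)}\le Ce^{-c\ell}.
\]
\end{lemma}

\begin{proof}
For $F\in L^2(O_1)^n$ of norm one, let $w$ solve $\int_D\sigma\nabla w\cdot\nabla v=\int_{O_1}F\cdot\nabla v$ for all $v\in H^1(D)$. Then $\|\nabla w\|_{L^2(D)}\le C$. The map $F\mapsto P_V(w|_{\partial D})$ is the adjoint of $f\mapsto\nabla u_f|_{O_1}$. We claim that, on a fixed small piece $\Gamma_0\Subset\Gamma$,
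\begin{equation}\label{eq:sample}
 \min_{w_0\in\R}\|w-w_0\|_{L^2(\Gamma_0)}\le C^\ell\|P_Vw\|+C2^{-\ell}.
\end{equation}
For continuum data this is immediate.

For arrays, consider first a unit interval with $m\ge4\ell$ cells. Let $p$ be a polynomial of degree below $\ell$ whose electrode averages have mean square one. At least $m/2$ electrodes contain a point where $|p|\le\sqrt2$. Taking every $\lfloor m/(2\ell)\rfloor$-th of them gives $\ell$ such points, separated by at least $1/(6\ell)$. Lagrange interpolation yields $\|p\|_{L^2}\le C^\ell$. By taking tensor products, the root mean square of such a polynomial on an $(n-1)$-dimensional cube is at most $C_1^\ell$ times that of its electrode averages, with $C_1=C_1(n)$.

The function $w$ extends harmonically across the flat piece by even reflection. On a subcube of the array of side at most $h$, it is therefore within $C(C_2h)^\ell$ of a polynomial of degree below $\ell$. Fix a small $h\le1/(2C_1C_2)$. Take a subcube made of whole cells, at a fixed corner of the array, with side between $h/2$ and $h$. It contains a fixed cube $\Gamma_0$, and it has at least $4\ell$ cells per side by the assumption on $\dim V$. On each electrode, $P_Vw$ is the average of $w$ minus a common constant. Applying the polynomial estimate on the subcube proves \eqref{eq:sample}.

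Normalize $w$ to have mean zero on $\Gamma_0$. We use interior H\"older stability for the Cauchy problem \cite{arrv}, in the following form. Consider a solution of a uniformly elliptic equation in divergence form with Lipschitz coefficients in a connected domain. Suppose that its $H^1$ norm is at most $C$ and that its Cauchy data on an open Lipschitz piece of the boundary have $H^{1/2}\times H^{-1/2}$ norm at most $\delta$. Then its $H^1$ norm on a compact subset is at most $C'\delta^\mu$. The constants $C'$ and $\mu\in(0,1)$ depend only on $C$, the geometry and the bounds on the coefficients.

We apply this in $D\setminus\overline{O_1}$. The Neumann data of $w$ vanish, and $\|w\|_{H^1(\Gamma_0)}\le C$ by boundary regularity. So $\|w\|_{H^{1/2}(\Gamma_0)}\le C\|w\|_{L^2(\Gamma_0)}^{1/2}$. Let $\zeta\in C_c^\infty(O_3)$ equal one on $O_2$. Then
\[
 \int_{O_1}F\cdot\nabla U=\int\sigma\nabla w\cdot\nabla(\zeta U)=\int\sigma(U\nabla w-w\nabla U)\cdot\nabla\zeta .
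\]
The right side involves $w$ only on $O_3\setminus O_2$. By \eqref{eq:sample},
\[
 \Big|\int_{O_1}F\cdot\nabla U\Big|\le C\big(C^\ell\|P_Vw\|+2^{-\ell}\big)^{\mu/2}\le e^{C\ell}\|P_Vw\|+Ce^{-c\ell}\|F\|.
\]
The resulting bound is homogeneous in $F$. By the Hahn--Banach theorem, $\nabla U=\nabla u_f+e$ on $O_1$, with $f\in V$, $\|f\|\le e^{C\ell}$ and $\|e\|\le Ce^{-c\ell}$.
\end{proof}

\section{Singular values at a typical prior sample}\label{ap:transfer}

\begin{lemma}\label{lem:remez}
For every $\eta\in(0,1)$ there are $R,C_\eta,\delta>0$ with the following property. Let $F$ be a scalar holomorphic function on the strip, with $|F(\phi)|\le1$ for $\|\phi\|_\infty\le R$. Let $\theta^*$ be real, with $|\theta_j^*|\le\delta j^{-2}$. Then, with prior probability at least $1-\eta$,
\[
 \|B\theta\|_\infty\le R\qquad\text{and}\qquad|F(B\theta)|\ge|F(B\theta^*)|^{C_\eta}.
\]
\end{lemma}

\begin{proof}
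We may assume $F(B\theta^*)\ne0$. Write $\theta_j=r_j\cos\varphi_j$, with independent Rayleigh radii and uniform angles. Fix $\frac12<p<p'<p''<\min\{1,\kappa-1\}$. For large $R$ and small $\delta$, the event
\[
 \sum_ja_jr_jj^{p''}\le R/4,\qquad r_j\ge\delta/j\quad\text{for all }j
\]
has probability at least $1-\eta/2$. Fix radii in this event. Put $\tau_j=p'\log j$ for $j>j_0$ and $\tau_j=\tau_0$ for $j\le j_0$. Choose $j_0\ge16$ large and $\tau_0\in(0,1)$ small, depending on $R$, so that $\sum a_jr_j\sinh\tau_j\le1/2$. We also have $\sum a_jr_j\cosh\tau_j\le R/2$.

Fix an integer $d$. Let $\Phi_d(t)$ be the mean of $\log|F(B\theta)|$ over the angles, when $\theta_j=r_j\cos(\varphi_j+\mathrm it\tau_j)$ for $j\le d$ and $\theta_j=\theta_j^*$ for $j>d$. This is a subharmonic function of complex $t$ that depends only on $\operatorname{Re}t$. So it is convex on $[0,1]$, where it is also nonpositive. With $t_1=p/p'$, we get $\Phi_d(t_1)\le(1-t_1)\Phi_d(0)$.

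The harmonic measure of the ellipse $\{\cos(\varphi+\mathrm i\tau)\}$, seen from $x\in[-1,1]$, has density
\[
 1+2\sum_{m\ge1}\frac{T_m(x)\cos m\varphi}{\cosh m\tau}
\]
with respect to $d\varphi/2\pi$. This follows by testing against the Chebyshev polynomials $T_m$. For fixed $\tau>0$, the density has a positive lower bound that is uniform in $x$ and $\varphi$. It is at least $1-12e^{-2\tau}$ if $e^\tau\ge4$ and $|x|\le e^{-\tau}$.

Use this with $x=\theta_j^*/r_j$ and $\tau=t_1\tau_j$. We have $|x|\le1/j$, and $e^\tau=j^p$ for $j>j_0$. Since $2p>1$, the product of the densities is at least some $c_\eta>0$, independently of $d$. The sub-mean inequality in each variable gives
\[
 \log|F(B\theta^*)|\le c_\eta\Phi_d(t_1)\le c_\eta(1-t_1)\Phi_d(0).
\]
Let $d\to\infty$. By Fatou's lemma, the mean of $-\log|F(B\theta)|$ over the angles is at most $-\log|F(B\theta^*)|/(c_\eta(1-t_1))$. Markov's inequality finishes the proof.
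\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jac}]
Take $\vartheta$ from Lemma \ref{lem:lam}, with $r_1=r_0/(2n)$, and extend it with the period of the basis $(e_j)$. Define $\theta^*$ by
\[
 \sum_ja_j\theta_j^*e_j=\vartheta(x_1)+\dots+\vartheta(x_{n-1}).
\]
As $k\to\infty$, $\sup_jj^2|\theta_j^*|$ and every $C^m$ norm of $B\theta^*$ tend to zero. Put $\sigma=e^{B\theta^*}$. On $O_4$,
\[
 \sigma^{-1}\nabla\cdot\sigma\nabla=\mathcal L+\partial_n^2,\qquad\mathcal L=\sum_{i<n}e^{-\vartheta(x_i)}\partial_ie^{\vartheta(x_i)}\partial_i .
\]
For $\beta\in\{0,\dots,k-1\}^{n-1}$, put
\[
 \Psi_\beta=\prod_{i<n}\psi_{\beta_i}(x_i),\qquad U_\beta=\sum_{m\ge0}\frac{(-1)^mx_n^{2m+1}}{(2m+1)!}\,\mathcal L^m\Psi_\beta .
\]
The operator $\mathcal L$ acts on the $\Psi_\beta$ as the Laplacian acts on monomials. Hence the sum is finite, and the coefficients of $\mathcal L^m\Psi_\beta$ add up to at most $|\beta|!/(|\beta|-2m)!$, where $|\beta|=\sum\beta_i$. So $U_\beta$ is a solution in $O_4$, with $C^2$ norm at most $e^{Ck}$.

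On $\{x_n=0\}$ we have $\nabla U_\beta\cdot\nabla U_{\beta'}=\Psi_\beta\Psi_{\beta'}$. The values of these products at the points $y=(x_{w_1},\dots,x_{w_{n-1}},0)$ form a matrix that contains $\cM^{\otimes(n-1)}$. Its size is polynomial in $k$, and it has $K_2=(k^2/8)^{n-1}$ singular values above $e^{-C_1k}$.

Let $\sigma h_y$ be a standard mollifier at $y$ of width $e^{-C_2k}$, with $C_2$ large. Since $\chi=1$ on its support, $h_y=Bz_y$ for a sequence $z_y$. Both $\|h_y\|_\infty$ and $|\mathcal D^{-1}z_y|$ are at most $e^{C_3k}$, where $\mathcal D=\operatorname{diag}(1/j)$. Next apply Lemma \ref{lem:runge}, with $\ell=C_4k$ and $C_4$ large, to approximate each $U_\beta$ by some $u_{f_\beta}$ with $\|f_\beta\|\le e^{C_5k}$. By \eqref{eq:der}, the matrix with entries
\[
 -\langle J(\theta^*)z_y,\,f_\beta\otimes f_{\beta'}\rangle=\int\sigma h_y\nabla u_{f_\beta}\cdot\nabla u_{f_{\beta'}}
\]
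is within $e^{-C_1k}/2$ of the matrix of point values, in operator norm. Therefore $s_{K_2}(J(\theta^*)\mathcal D)\ge e^{-Ck}$.

Let $\hat g$ consist of the coordinates of $g$ along the first $K_2$ left singular vectors of $J(\theta^*)\mathcal D$. The Cauchy--Binet formula gives
\[
 e^{-CkK_2}\le\sum_{|S|=K_2}\det\big(\partial_S\hat g(\theta^*)\big)^2\prod_{j\in S}j^{-2},
\]
where $\partial_S$ is the derivative in the coordinates indexed by $S$. The weights add up to at most $\prod_j(1+j^{-2})<4$. So one of the determinants is at least $e^{-CkK_2}$ in absolute value.

By Proposition \ref{prop:size}, that determinant is holomorphic on the strip, and $\|\partial_S\hat g\|\le C_R$ for $\|\phi\|_\infty\le R$. Apply Lemma \ref{lem:remez} to $C_R^{-K_2}\det\partial_S\hat g$. With probability at least $1-\eta$, we obtain $|\det\partial_S\hat g|\ge e^{-C_\eta kK_2}$ and $\|\partial_S\hat g\|\le C_R$. Then $\partial_S\hat g$, and hence $J$, has at least $K_2/2$ singular values above $e^{-C_\eta'k}$.
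\end{proof}

\section{Singular values of the Hessian}\label{ap:hess}

\begin{proof}[Proof of Proposition \ref{prop:hess}]
Constants may depend on $R$. Since $g$ is symmetric, we may take $\omega$ symmetric. By \eqref{eq:ua} and interior regularity, the $H^1$ and $C^{1/2}$ norms of $\nabla u_a$ on a fixed neighborhood of $\supp\chi$ are at most $C\lambda_a$. Also $\sum|\omega_{ab}|\lambda_a\lambda_b\le C$. So the matrix field
\[
 T=\sigma\sum_{a,b}\omega_{ab}\nabla u_a\otimes\nabla u_b
\]
is bounded in $C^{1/2}$ there. Let $\Pi$ be the orthogonal projection onto gradients in $L^2(D,\sigma\,dx)^n$. The derivative of $\nabla u_a$ in the direction $h$ is $-\Pi(h\nabla u_a)$. Hence \eqref{eq:der} gives
\begin{equation}\label{eq:second}
\begin{aligned}
 Dg_\omega[h]&=-\int h\tr T,\\
 D^2g_\omega[h,h]&=-\int h^2\tr T+2\sum_{a,b}\omega_{ab}\int\sigma\,\Pi(h\nabla u_a)\cdot h\nabla u_b .
\end{aligned}
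\end{equation}

The first formula shows that $|\nabla g_\omega|\le C\|\chi\tr T\|_\infty$. So there is a point $x_0$ with $\chi(x_0)\ge ct$ and $|\tr T(x_0)|\ge ct$. Since
\[
 \sum_{i=1}^n(2T_{ii}-\tr T)=(2-n)\tr T
\]
and $n\ge3$, there is an index $i$ for which $S=2T_{ii}-\tr T$ satisfies $|S(x_0)|\ge ct$. On the ball of radius $t^3$ about $x_0$, the function $S$ keeps its sign, and both $|S|$ and $\chi$ are at least $ct/2$.

Let $\zeta$ be a fixed bump function of height one, rescaled to this ball. Put $\nu=t^{-3n-6}$. For a unit vector $y\in\R^{2m}$, define
\[
 h=\zeta\sum_{j=1}^{2m}y_j\cos(j\nu x_i),\qquad H=\zeta\sum_{j=1}^{2m}y_j\frac{\sin(j\nu x_i)}{j\nu}.
\]
After one integration by parts, each entry of the Gram matrix of the functions $\zeta\cos(j\nu x_i)$ is within $Ct^{3n}/(\nu t^3)$ of the corresponding entry of $\frac12\|\zeta\|_{L^2}^2\Id$. Hence $\int h^2\ge ct^{3n}$. With $\mathbf e_i$ the coordinate vector, we also have
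\[
 |h|\le C/t,\qquad|H|+|\nabla H-h\mathbf e_i|\le C/(\nu t^3).
\]

Up to errors of $L^2$ norm $C\lambda_a/(\nu t^3)$, the field $h\,\partial_iu_a\,\mathbf e_i$ is the gradient of $H\partial_iu_a$. Up to the same error, for $l\ne i$, the field $\sigma h\,\partial_lu_a\,\mathbf e_l$ equals
\[
 \partial_i(H\sigma\partial_lu_a)\,\mathbf e_l-\partial_l(H\sigma\partial_lu_a)\,\mathbf e_i ,
\]
which is compactly supported and divergence-free. Therefore
\[
 \|\Pi(h\nabla u_a)-h\,\partial_iu_a\,\mathbf e_i\|_{L^2}\le C\lambda_a/(\nu t^3).
\]
Inserting this into \eqref{eq:second} gives, for small $t$,
\[
 |D^2g_\omega[h,h]|\ge\Big|\int h^2S\Big|-Ct^{3n+2}\ge ct^{3n+1}.
\]

Finally, expand the smooth function $h/\chi$ in the basis $(e_j)$. This gives $h=Bz$, where $z$ is an injective linear function of $y$ and $|z|\le C\|h/\chi\|_{H^{\kappa n}}\le t^{-A_1}$, with $A_1=A_1(n,\kappa)$. So $|\langle\nabla^2g_\omega\,z,z\rangle|\ge t^{3n+2+2A_1}|z|^2$ on a subspace of dimension $2m$. The max--min principle proves the proposition.
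\end{proof}

\section{Separation of the posterior from the proposal}\label{ap:sep}
We use one small-ball estimate twice, first for the gradient of the forward model and then for the model itself.

\begin{lemma}\label{lem:ball}
Let $F$ be either $g$ or $P\nabla g_\omega$, where $P$ is an orthogonal projection and $|\omega|\le1$. Let $R>0$ and $0<b\le b_0(R)$, and let $W\subset\ell^2$ be a finite-dimensional subspace. Let $Q$ be the law of $\zeta+b^3P_{W^\perp}\theta'$, where $\zeta\in\Theta$ and $\theta'\sim\pi$ are independent. Then, for all $y$, $\delta>0$ and $K\ge1$,
\[
 Q\big\{\|B\theta\|_\infty\le R,\ s_K(DF(\theta)P_{W^\perp})\ge b,\ |F(\theta)-y|\le\delta\big\}\le(2\delta/b^4)^K+e^{-1/b}.
\]
\end{lemma}

\begin{proof}
Condition on $\zeta$, and let $U=\{\theta:\|B(\theta-\zeta)\|_\infty\le b^2\}$. By symmetry and Fernique's bound, the probability of falling outside $U$ is at most $2\pi\{\|B\theta\|_\infty>1/b\}\le e^{-1/b}$.

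Suppose that the event in the statement contains a point $\theta_0\in U$; otherwise we are done. Choose a $K$-dimensional subspace $E\subset W^\perp$ on which $DF(\theta_0)$ multiplies lengths by at least $b$. By Proposition \ref{prop:size}, $\|DF-DF(\theta_0)\|\le C_Rb^2\le b/2$ on the convex set $U$. So $|F(\theta)-F(\tilde\theta)|\ge\frac b2|\theta-\tilde\theta|$ whenever $\theta,\tilde\theta\in U$ and $\theta-\tilde\theta\in E$.

Now condition also on the component of $\theta'$ orthogonal to $E$. In the resulting affine copy of $E$, the set $U\cap\{|F-y|\le\delta\}$ has diameter at most $4\delta/b$. The conditional law is an isotropic Gaussian with standard deviation $b^3$. It gives this set probability at most $(2\delta/b^4)^K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Choose $R$ so that $\Theta_R=\{\|B\theta\|_{C^1}\le R\}$ has prior probability at least $1-\eta$. Put
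\[
 t=N_e^{-\varepsilon},\qquad m=\lceil t^{-2}\rceil,\qquad b_1=t^{5A_0}\ge N_e^{-1}.
\]
All inequalities below hold for $N_e\ge N_0(\varepsilon,\eta)$.

\emph{Step 1: a fixed subspace misses the informed directions.} Let $\mathcal N$ be an $N_e^{-2}$-net of the unit ball in the data coordinates $a,b\le CL^{n-1}$, chosen with $\log|\mathcal N|\le L^{2n}$. By Proposition \ref{prop:size}, every $\omega$ with $|\omega|\le1$ has some $\omega'\in\mathcal N$ such that $|\nabla g_\omega-\nabla g_{\omega'}|\le N_e^{-1}$ on $\Theta_R$. For a subspace $W$ of dimension at most $m$, define
\[
 \cB_W=\bigcup_{\omega\in\mathcal N}\big\{\theta\in\Theta_R:\ |\nabla g_\omega|\ge t/2,\ |P_{W^\perp}\nabla g_\omega|\le2b_1\big\}.
\]
On the set indexed by $\omega$, Proposition \ref{prop:hess} gives $s_m(P_{W^\perp}\nabla^2g_\omega)\ge t^{A_0}$. The prior has the form required in Lemma \ref{lem:ball}, with the zero subspace. Apply that lemma to $F=P_{W^\perp}\nabla g_\omega$, with $b=t^{A_0}$, $\delta=2b_1$ and $m$ in place of $K$. We find
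\begin{equation}\label{eq:bad}
 \pi(\cB_W)\le|\mathcal N|\big((4t^{A_0})^m+e^{-t^{-A_0}}\big)\le2\exp(L^{2n}-t^{-2}).
\end{equation}

Let $\theta\in\Theta_R\setminus\cB_W$. Every unit vector $\omega$ with $|J^*\omega|\ge t$ then satisfies $|P_{W^\perp}J^*\omega|\ge b_1$. Consequently,
\begin{equation}\label{eq:trans}
 s_K(J(\theta))\ge t\quad\Longrightarrow\quad s_K(J(\theta)P_{W^\perp})\ge b_1 .
\end{equation}

\emph{Step 2: one component of the proposal.} Put
\[
 \mathcal G_Y=\big\{\theta\in\Theta_R:\ s_K(J)\ge t,\ |g(\theta)-\bar g(Y)|\le N_e^{-1/2}/t\big\}.
\]
To each component $Q$ of $Q_Y$ we attach a set $\cB_Q$ that obeys the last bound in \eqref{eq:bad} and satisfies
\begin{equation}\label{eq:comp}
 Q(\mathcal G_Y\setminus\cB_Q)\le\big(2N_e^{-1/2}t^{-1-20A_0}\big)^K+e^{-1/t}.
\end{equation}

A component of kind (b) has the form required in Lemma \ref{lem:ball}, with $b=b_1$ and its own subspace $W$. Take $\cB_Q=\cB_W$. Then \eqref{eq:comp} follows from \eqref{eq:trans} and the lemma with $F=g$.

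Let $Q$ be of kind (a). By the Feldman--H\'ajek theorem \cite{bog}, its mean $\bar\theta$ lies in $\ell^2$, and its covariance $\Sigma$ differs from the identity by a Hilbert--Schmidt operator. So $\Sigma$ has an orthonormal eigenbasis. If at most $m$ eigenvalues are smaller than $b_1^6$, let $W$ be the span of their eigenvectors. Then $\Sigma\ge b_1^6P_{W^\perp}$, and the argument for kind (b) applies. Otherwise, choose $m$ such eigenvectors $v_i$ and put
\[
 \cB_Q=\{|\langle v_i,\theta-\bar\theta\rangle|\le b_1\text{ for all }i\le m\}.
\]
Then $\pi(\cB_Q)\le b_1^m\le e^{-t^{-2}}$, and $Q(\Theta\setminus\cB_Q)\le2m\exp(-b_1^{-4}/2)\le e^{-1/t}$. So \eqref{eq:comp} holds in this case too.

\emph{Step 3: the mixture.} Let $\cB_Y$ be the union of the sets $\cB_Q$ over the at most $e^{1/t}$ components of $Q_Y$. Put $\cA_Y=\mathcal G_Y\setminus\cB_Y$. Average \eqref{eq:comp} over the components. Since $K\le L^{2n}$ and $A=20A_0+2$, we obtain $Q_Y(\cA_Y)\le N_e^{-(1/2-A\varepsilon)K}$.

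By \eqref{eq:H} and \eqref{eq:mse},
\[
 \PP(\theta\notin\mathcal G_Y)\le2\eta+Ct^2L^{2n-2}.
\]
For every $Y$, we have $\pi(\cB_Y)\le2\exp(t^{-1}+L^{2n}-t^{-2})\le\exp(-t^{-2}/2)$. By \eqref{eq:fano} and Proposition \ref{prop:dl},
\[
 \PP(\theta\in\cB_Y)\le2t^2(I+\log2)\le Ct^2L^{2n-1}.
\]
Both error terms tend to zero uniformly over designs. Hence $\PP(\theta\in\cA_Y)\ge1-3\eta$.
\end{proof}

\end{document}
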